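\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\bt{\boldsymbol{\theta}}
\def\hbt{\hat{\boldsymbol{\theta}}}
\def\bS{\boldsymbol{\Sigma}}
\def\bb{\boldsymbol{\beta}}
\def\bg{\boldsymbol{\gamma}}
\def\bx{{\bf x}}
\def\bv{{\bf v}}
\def\bh{{\bf h}}
\def\bG{{\bf G}}
\def\bT{{\bf T}}
\def\bI{{\bf I}}
\def\mR{\mathbb{R}}
\def\cE{{\cal E}}
\def\cK{{\cal K}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\begin{document}

\title{A comparison principle for margin based classification methods with Gaussian covariates and arbitrary convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

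\begin{abstract}
Asymptotic formulas for the test error are commonly used to compare classification losses numerically, one covariance matrix and one penalty at a time. We prove a comparison principle in which neither appears. We consider linear classifiers without intercept, Gaussian covariates, and labels generated through a monotone link. The dimension, covariance, signal direction and convex penalty may vary arbitrarily with the sample size. If a reference classifier has a nondegenerate limit, then two equations and one inequality between scalar moments guarantee that a second loss does at least as well. When the reference is the support vector machine (SVM), we also prove a converse. For probit or noiseless labels, every nondegenerate SVM that is no worse than chance is matched or beaten by a rescaled squared hinge loss, and by a rescaled Huberized hinge loss. With a ridge penalty, a well conditioned covariance and $n/p\to\alpha\in(0,\infty)$, the improvement is strict at every positive SVM tuning parameter. It is then also achieved by distance weighted discrimination (DWD) with a large enough exponent. Two examples limit these conclusions. The result on the squared hinge fails for logit labels under some penalties, and the SVM can beat optimally tuned DWD of any fixed exponent whenever $\alpha<2$.
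\end{abstract}

\section{Introduction}

A margin based classifier minimizes a convex function of the training margins plus a penalty. The hinge loss gives the support vector machine (SVM). Its competitors include penalized logistic regression (PLR), the squared and Huberized hinge losses \citep{zhang,wzz}, and distance weighted discrimination (DWD). DWD was introduced by \citet{marron} on the grounds that, in high dimension, the SVM piles many training points on its margin and generalizes worse as a result. One would like to know when any of these losses can be recommended over another.

\citet{hy} approached this question in a model with Gaussian covariates of arbitrary covariance and labels that depend on one linear index. They used the replica method to find the limiting test error under a ridge penalty, and \citet{loureiro} later gave a proof. Huang and Yang solved the resulting equations numerically for spiked and random features covariances. The ranking of the losses changed between the two models, but DWD was ahead of the SVM in both. Such computations leave open which rankings reflect the loss itself and which reflect the chosen covariance or penalty.

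The closest theoretical results identify an optimal loss. Following \citet{bean}, such a loss was derived for isotropic covariates by \citet{taheri} and \citet{aubin}. It depends on the link and on $n/p$, and its existence does not order the standard losses. For Gaussian mixtures with a ridge penalty, \citet{mai} proved that the square loss is optimal for every covariance, by comparing variances at equal bias. The square loss is not optimal in the single Gaussian model \citep{taheri}. For that model we know of no theorem that ranks the soft margin SVM against another standard loss for all covariances, or for general penalties.

In this paper we remove the covariance and the penalty from the comparison. The limit of a classifier is summarized by three numbers, which we call its state. The state is defined when the limit is nondegenerate, meaning that the classifier neither recovers the true direction nor has vanishing training loss. Theorem \ref{t:comp} gives a test, involving only the state and the link, which guarantees that a second loss does at least as well for every convex penalty. Proposition \ref{p:conv} is a converse for the SVM. The proof uses no fixed point equations. All features of the problem are absorbed into one convex set in $\mR^4$, and we use a single supporting hyperplane of that set.

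For probit or noiseless labels, we verify the test for a class of smooth hinge losses at every SVM state that is no worse than chance (Theorem \ref{t:hinge}). Under a ridge penalty, with well conditioned covariance and $p$ proportional to $n$, each point of the SVM regularization path is therefore strictly beaten by a point of the squared hinge path. It is also beaten by DWD with a large exponent (Corollary \ref{c:ridge}). This covers the random features model of \citet{hy} at every width and sample ratio. We do not settle the comparison between PLR and the SVM.

Section \ref{main} states the results and applies them to special examples. Section \ref{conc} concludes. All proofs are in the Appendix.

\section{Main analytical results}\label{main}

\subsection{Overview of the model and the classifiers}

We observe $n$ independent pairs $(\bx_i,y_i)\in\mR^p\times\{\pm1\}$. The objects $p$, $\bS$, $\bt_\star$ and $J$ below may depend on $n$ in any way. Write $\|\bt\|_{\bS}^2=\bt^T\bS\bt$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. ``With high probability'' means with probability tending to one.

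\begin{assump}\label{a:model}
The covariates are $N(0,\bS)$ with $\bS$ positive definite, and $P(y=1\mid\bx)=g_n(\bx^T\bt_\star)$ with $\|\bt_\star\|_{\bS}=1$. The links $g_n$ converge almost everywhere to a nondecreasing, nonconstant function $g$. The penalty $J:\mR^p\to[0,\infty]$ is nonrandom, convex and lower semicontinuous, with $J(0)=0$.
\end{assump}

This assumption is in force throughout. We speak of \emph{Gaussian label noise} if $g(z)=\Phi(z/\sigma)$ for some $\sigma\ge0$. The value $\sigma=0$ means noiseless labels.

A \emph{loss} is a convex nonincreasing function $V:\mR\to[0,\infty)$ such that $V(0)>0$, $V$ is differentiable at $0$, $V(u)\to0$ as $u\to\infty$, and $\sqrt{1+V}$ is Lipschitz. The classifier $\hbt_V$ is any vector that minimizes
\[
L_V(\bt)+J(\bt),\qquad L_V(\bt)=\frac1n\sum_{i=1}^nV(y_i\bx_i^T\bt),
\]
up to an additive $o_P(1)$. The SVM uses $V(u)=(1-u)_+$. We compare it with two families.
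\begin{itemize}
\item A \emph{smooth hinge} is a differentiable loss that vanishes exactly on $[1,\infty)$ and has $-V'$ concave on $(-\infty,1]$. Examples are $(1-u)_+^\gamma$ for $1<\gamma\le2$, and the Huberized hinge, for which $-V'(u)=\min\{1,(1-u)_+/d\}$ with $d>0$.
\item \emph{DWD with exponent $k>0$} \citep{wz} has $-V'(u)=1$ for $u\le u_k=k/(k+1)$, and $-V'(u)=(u_k/u)^{k+1}$ otherwise. Ordinary DWD is the case $k=1$.
\end{itemize}
A \emph{rescaling} of $V$ is a loss $cV(\cdot/t)$ with $c,t>0$. Suppose that $J=\tau J_1$ with $J_1$ positively homogeneous, as for ridge and $L_1$ penalties. Substituting $\bt=t\bt'$ shows that rescaling $V$ then only changes the tuning parameter $\tau$.

Strict inequalities will require one more condition.

\begin{assump}\label{a:smooth}
There is a constant $C$ such that, for all $n$, $\bt$ and $u\in\mR$,
\[
J(\bt+u\bt_\star)+J(\bt-u\bt_\star)\le2J(\bt)+Cu^2,\qquad\|\bt\|_{\bS}\le C\{1+J(\bt)\}.
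\]
\end{assump}

\subsection{Asymptotic generalization error}

Put
\[
R(\bt)=\bt^T\bS\bt_\star,\qquad\bb(\bt)=\bS^{1/2}\{\bt-R(\bt)\bt_\star\},\qquad s(\bt)=|\bb(\bt)|.
\]
Let $T=YZ_1$, where $Z_1\sim N(0,1)$ and $P(Y=1\mid Z_1)=g(Z_1)$. Let $Z\sim N(0,1)$ be independent of $T$. Up to an $o(1)$ that is uniform in $\bt$, the test error $\cE(\bt)=P(y\bx^T\bt\le0)$ equals
\[
\cE^\star(R,s)=P(RT+sZ\le0)
\]
evaluated at $(R(\bt),s(\bt))$. The density of $T$ is $2\phi\bar g$, where $\phi$ is the standard normal density and $\bar g(z)=\{g(z)+1-g(-z)\}/2$ is nondecreasing and nonconstant. It follows that $ET>0$, and that $\cE^\star$ is a continuous, strictly increasing function of the angle $\operatorname{arccot}(R/s)\in[0,\pi]$ between $\bt$ and $\bt_\star$.

For $\zeta=(R,s,W)$ with $s,W\ge0$, define
\[
\Lambda_V(\zeta)=\min_{\|\eta\|\le W}EV(RT+sZ+\eta),\qquad F_V(\zeta,j)=\Lambda_V(\zeta)+j,
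\]
where $\eta$ ranges over random variables. These convex functions depend only on the loss and the link. To describe the rest of the problem, let $w(A)=n^{-1/2}E\max_{\bb\in A}\bg^T\bb$ with $\bg$ standard normal, and put
\begin{align*}
A_n(R,s,j)&=\{\bb(\bt):|R(\bt)-R|\le1/n,\ s(\bt)\le s,\ J(\bt)\le j\},\\
\cK_n&=\{(R,s,W,j):A_n(R,s,j)\ne\emptyset,\ 0\le W\le w(A_n(R,s,j))\}.
\end{align*}
The set $\cK_n$ contains the origin. It is convex, because $J$ is convex and $w$ is linear under Minkowski combinations. Every subsequence has a further subsequence along which $\cK_n$ converges to a closed convex set $\cK$ \citep[Theorem 4.18]{rw}. This means that each point of $\cK$ is a limit of points of $\cK_n$, and that each bounded sequence of points of $\cK_n$ has distance $o(1)$ from $\cK$.

\begin{proposition}\label{p:red}
Suppose that $\cK_n\to\cK$. Let $V$ be a loss and let $\eps,K>0$.
\begin{enumerate}
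\item[(a)] For each $(R,s,W,j)\in\cK$, with high probability some $\bt$ satisfies $|R(\bt)-R|\le\eps$, $s(\bt)\le s+\eps$ and $L_V(\bt)+J(\bt)\le F_V(R,s,W,j)+\eps$.
\item[(b)] With high probability the following holds for every $\bt$ with $|R(\bt)|,s(\bt),J(\bt)\le K$. There is a point $(R,s,W,j)\in\cK$ such that $R,s,j$ are within $\eps$ of $R(\bt),s(\bt),J(\bt)$ and $L_V(\bt)\ge\Lambda_V(R,s,W)-\eps$.
\item[(c)] Suppose also that $\|\bt\|_{\bS}$ is bounded on each sublevel set of $J$, uniformly in $n$, and that $W$ is bounded on each sublevel set of $j$ in $\cK$. Then the values of $R,s,J,L_V$ at $\hbt_V$ are within $o_P(1)$ of the values of $R,s,j,\Lambda_V$ at some minimizer of $F_V$ on $\cK$.
\end{enumerate}
\end{proposition}

Proposition \ref{p:red} is close to the bounds of \citet{zhou}, which combine Moreau envelopes with localized Gaussian widths. We prove it in this form because we need one convex set that serves all losses.

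\subsection{The comparison principle}

For $q\ge0$, the \emph{weight function} $a_{V,q}(u)$ is the solution $a$ of
\[
-a\in\partial V(u+qa).
\]
Thus $u+qa_{V,q}(u)$ is the proximal operator of $qV$, and $a_{V,0}=-V'$ almost everywhere. The weight function is nonnegative and nonincreasing, and it is $1/q$-Lipschitz if $q>0$. For the SVM it is
\begin{equation}\label{hw}
a_0(u)=\min\{1,(1-u)_+/q\},
\end{equation}
read as the indicator of $u<1$ when $q=0$.

We call $\hbt_V$ \emph{nondegenerate} if $R(\hbt_V)$, $s(\hbt_V)$ and $L_V(\hbt_V)$ converge in probability to constants $R$, $s>0$ and $L>0$. Write $M=RT+sZ$ for the limiting test margin. We will see that exactly one $q\ge0$ then satisfies $L=EV(M+qa_{V,q}(M))$. The triple $(R,s,q)$ is the \emph{state} of the classifier. The condition $R\ge0$ says that it is no worse than chance. The condition $q>0$ says that its limiting training loss is below its limiting test loss.

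\begin{theorem}\label{t:comp}
Let $V_0,V_1$ be losses, and let $\hbt_{V_0}$ be nondegenerate with state $(R,s,q)$. Put $a_i=a_{V_i,q}(M)$ and suppose that
\begin{equation}\label{test}
Ea_1^2=Ea_0^2,\qquad E(a_1M)=E(a_0M),\qquad E(a_1T)>E(a_0T).
\end{equation}
Then, with the same penalty,
\begin{enumerate}
\item[(a)] $\cE(\hbt_{V_1})\le\cE^\star(R,s)+o_P(1)$;
\item[(b)] under Assumption \ref{a:smooth}, there is $\eps>0$ such that $\cE(\hbt_{V_1})\le\cE^\star(R,s)-\eps$ with high probability.
\end{enumerate}
\end{theorem}

No convergence of $\hbt_{V_1}$ is assumed. The two equations in (\ref{test}) play the role that equal bias plays in \citet{mai}. A rescaling has two parameters with which to solve them, after which one sign decides the comparison. The next result shows that, up to boundary cases, no weaker test is valid for all penalties.

\begin{proposition}\label{p:conv}
Fix $g$, $R\ge0$, $s>0$ and $q>0$. Let $a_0=a_0(M)$ be the SVM weight (\ref{hw}), and assume that $E\{a_0(M+qa_0)\}>0$. For a loss $V$, let $\Gamma\subset\mR^2$ be the closure of the set of pairs
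\[
\big(E\{(a-a_0)M\},\ E\{(a-a_0)T\}\big),
\]
where $a=a_{\tilde V,q}(M)$ and $\tilde V$ ranges over the rescalings of $V$ with $\|a\|=\|a_0\|$. Suppose that $\Gamma$ contains no point $(0,\kappa)$ with $\kappa\ge0$.

Then there is a sequence of problems with link $g$ in which the SVM has state $(R,s,q)$ and beats every rescaling $\tilde V$ of $V$. That is, $\cE(\hbt_{\tilde V})\ge\cE^\star(R,s)+\eps$ with high probability, for some $\eps=\eps(\tilde V)>0$.
\end{proposition}

\subsection{Losses that improve on the SVM}

In this subsection $V_0$ is the hinge loss. We say that $V_1$ \emph{improves on the SVM} if (\ref{test}) holds at the state of the SVM, so that both parts of Theorem \ref{t:comp} apply.

\begin{theorem}\label{t:hinge}
Assume Gaussian label noise, and let the SVM be nondegenerate with $R\ge0$. Then every smooth hinge has a rescaling that improves on the SVM.
\end{theorem}

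\begin{theorem}\label{t:dwd}
Let the SVM be nondegenerate with $q>0$.
\begin{enumerate}
\item[(a)] Assume Gaussian label noise and $R\ge0$. For all sufficiently large $k$, a rescaling of DWD with exponent $k$ improves on the SVM. The threshold for $k$ depends only on the state and on $\sigma$.
\item[(b)] For every link $g$, some piecewise quadratic loss improves on the SVM. This loss depends on the state and on $g$.
\end{enumerate}
\end{theorem}

The rescalings depend on the state, so these theorems compare methods after tuning. They do not compare them at a common tuning parameter. The restriction on the link in Theorem \ref{t:hinge} cannot be dropped.

\begin{proposition}\label{p:logit}
Let $g(z)=1/(1+e^{-\rho z})$ with $\rho>0$, and let $R,s>0$. For all large $q$, the hypotheses of Proposition \ref{p:conv} hold for $V(u)=(1-u)_+^2$. Hence, for some convex penalties, the SVM beats every rescaling of the squared hinge.
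\end{proposition}

\subsection{Special examples}

\subsubsection{Ridge penalty, spiked covariance and random features}

For the ridge penalty in the proportional limit, the hypotheses on the SVM hold automatically.

\begin{corollary}\label{c:ridge}
Let $J(\bt)=\tau|\bt|^2/2$ and $n/p\to\alpha\in(0,\infty)$, and let the eigenvalues of $\bS$ stay in a compact subset of $(0,\infty)$. Every subsequence has a further subsequence along which the following statements hold for all $\tau>0$.

The SVM is nondegenerate, with $R\ge0$ and $q>0$. Denote its limiting error by $\cE^\star_{\rm SVM}(\tau)$. Under Gaussian label noise, let $V$ be any smooth hinge, or DWD with an exponent that is large enough for the given problem and $\tau$. Then there are $\tau',\eps>0$ such that the classifier with loss $V$ and tuning parameter $\tau'$ satisfies
\[
\cE(\hbt_V)\le\cE^\star_{\rm SVM}(\tau)-\eps\quad\text{with high probability.}
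\]
For a general link, the same holds for the loss of Theorem \ref{t:dwd}(b).
\end{corollary}

Subsequences appear only because we have not assumed that the spectrum converges. Under Gaussian label noise, the optimally tuned squared hinge is thus never worse than the optimally tuned SVM. It is strictly better whenever the SVM has an optimal $\tau$ in $(0,\infty)$.

The corollary applies to spiked covariances with bounded spikes and any signal direction. It also applies to the Gaussian random features model of \citet[Section 2.4.2]{hy}, conditionally on the random weights. There the label is the sign of a variable that is jointly Gaussian with the features, so the label noise is Gaussian.

\subsubsection{A signal in a direction of low variance}

The DWD exponent in Corollary \ref{c:ridge} has to depend on the problem.

\begin{proposition}\label{p:rev}
Fix a link $g$, an exponent $k$ and $\alpha\in(0,2)$. Let $n/p\to\alpha$, $J(\bt)=\tau|\bt|^2/2$, $\bS=\bI_p-(1-\lambda)\bv\bv^T$ and $\bt_\star=\bv/\sqrt\lambda$, where $|\bv|=1$. If $\lambda>0$ is small enough, then the limiting error of the SVM at $\tau=\lambda$ is strictly below the infimum over $\tau>0$ of the limiting error of DWD with exponent $k$.
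\end{proposition}

So the advantage of ordinary DWD reported by \citet{hy} does not extend to all covariances, however small $n/p$ is. Both errors are close to $1/2$ in this example. The example agrees with the observation of \citet{ahn} that data piling can be useful when the variables are correlated.

\section{Conclusion}\label{conc}

For Gaussian covariates, a scalar test can show that one margin loss does at least as well as a nondegenerate reference classifier, whatever the dimension, covariance and convex penalty. For the ridge SVM in the setting of Corollary \ref{c:ridge}, our findings are as follows.
\begin{itemize}
\item Under Gaussian label noise, each SVM fit is strictly beaten by a suitably tuned squared hinge, and by a suitably tuned Huberized hinge.
\item Under the same noise, it is strictly beaten by DWD with a large exponent. No fixed exponent works for all covariances.
\item For every monotone link, it is strictly beaten by some convex loss.
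\end{itemize}
We have not determined whether a rescaled logistic loss always passes the test (\ref{test}) under Gaussian label noise. Our argument for Theorem \ref{t:hinge} does not apply, because the logistic weight function is not concave. Intercepts and non-Gaussian covariates are also outside our results.

\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

We begin with some properties of $\Lambda_V$. By Jensen's inequality, $\eta$ may be taken to be a function of $M=RT+sZ$. So $\Lambda_V$ depends only on $W$ and the law of $M$. By coupling, $\sqrt{1+\Lambda_V}$ is Lipschitz in $W$ and in this law, for the quadratic Wasserstein distance. Also by coupling, $\Lambda_V$ does not increase when $M$ increases stochastically. It is nondecreasing in $s$, being convex and even in $s$. It decreases to $0$ as $W\to\infty$, uniformly for bounded $(R,s)$.

For $a\in L^2$ and $\zeta'=(R',s',W')$, write $M'=R'T+s'Z$ and define the linear form
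\[
N_a(\zeta')=E(aM')+\|a\|W'.
\]

\begin{lemma}\label{l:grad}
Let $s>0$, $q\ge0$, $a=a_{V,q}(M)$ and $\zeta=(R,s,q\|a\|)$. Put
\[
B(\zeta')=\Lambda_V(\zeta')-\Lambda_V(\zeta)+N_a(\zeta'-\zeta).
\]
\begin{enumerate}
\item[(i)] We have $\Lambda_V(\zeta)=EV(M+qa)>0$, and $\Lambda_V$ is differentiable at $\zeta$ with derivative $-N_a$ (one-sided in $W$ if $q=0$). Every point with $s>0$ and $\Lambda_V>0$ arises in this way from exactly one $q$.
\item[(ii)] We have $B\ge0$, and $B$ is bounded away from $0$ for $(R',s')$ near $(0,0)$, uniformly in $W'$.
\item[(iii)] For the hinge loss and $q>0$, $B$ vanishes only at $\zeta$.
\item[(iv)] If $s'>0$ and $\Lambda_V(\zeta')=0$, then $\Lambda_V((1-\eps)\zeta')=o(\eps)$ as $\eps\downarrow0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For $\|\eta\|\le W'$, convexity and the Cauchy--Schwarz inequality give
\begin{equation}\label{sub}
\begin{split}
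EV(M'+\eta)&\ge EV(M+qa)-E\{a(M'-M+\eta-qa)\}\\
&\ge EV(M+qa)-N_a(\zeta'-\zeta).
\end{split}
\end{equation}
This proves the formula for $\Lambda_V(\zeta)$ and shows that $B\ge0$. The proximal map is nondecreasing, $1$-Lipschitz and onto $\mR$, and $M$ has a positive density. Hence, with positive probability, $M+qa$ is a negative point at which $V$ is differentiable. In particular $\Lambda_V(\zeta)>0$.

The displacement $qa_{V,q}(M)$ is nondecreasing in $q$, and on the event just described it increases strictly. So $q\|a\|$ is strictly increasing in $q$. By dominated convergence, $a\in L^2$ is continuous in $(R,s,q)$, and $EV(M+qa)\to0$ as $q\to\infty$. This gives the last claim of (i). It also shows that $q$, and hence the subgradient $-N_a$, depends continuously on $\zeta$. A convex function with a continuous selection of subgradients is differentiable, which completes (i).

If $B(\zeta')=0$, both inequalities in (\ref{sub}) are equalities for the optimal $\eta$. Then $\eta=q'a$ with $q'=W'/\|a\|$, and
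\begin{equation}\label{eqcase}
-a\in\partial V(M'+q'a)\quad\text{almost surely.}
\end{equation}
For $M'=0$ this inclusion has only one solution, whereas $a$ is not constant. So $B(0,0,W')>0$. Since $B$ is continuous and tends to infinity with $W'$ for bounded $(R',s')$, (ii) follows.

For the hinge loss, (\ref{eqcase}) gives $M'+q'(1-M)/q=1$ on the event $1-q<M<1$. As $(T,Z)$ has a density, this forces $q'=q$ and $M'=M$, which proves (iii).

For (iv), suppose that $\Lambda_V((1-\eps)\zeta')>0$, and let $q_\eps,a_\eps$ correspond to this point. Then $q_\eps\to\infty$, since otherwise continuity would give $\Lambda_V(\zeta')>0$. So $\|a_\eps\|\le W'/q_\eps\to0$. By convexity, $\Lambda_V((1-\eps)\zeta')\le\eps N_{a_\eps}(\zeta')=o(\eps)$. \hfill$\Box$

\section*{Proof of Proposition \ref{p:red}}

The vector of training margins is $R(\bt)\bT+\bG\bb(\bt)$. Here $T_i=y_i\bx_i^T\bt_\star$, and $\bG$ is a standard Gaussian matrix, independent of $\bT$, acting on the orthogonal complement of $\bS^{1/2}\bt_\star$.

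We use Gordon's inequality and its convex counterpart \citep[Theorem II.1 and (21)]{toh}. Let $A,A'$ be compact, let $\psi$ be continuous, and let $\bg,\bh$ be independent standard normal vectors. Put
\[
X=\min_{\bb\in A}\max_{\bv\in A'}\{\bv^T\bG\bb+\psi(\bv)\},\qquad
X'=\min_{\bb\in A}\max_{\bv\in A'}\{|\bb|\bh^T\bv-|\bv|\bg^T\bb+\psi(\bv)\}.
\]
Then $P(X<c)\le2P(X'\le c)$ for all $c$. If $A,A'$ are convex and $\psi$ is concave, then also $P(X>c)\le2P(X'\ge c)$.

Take $A'$ to be the unit ball and $-\psi$ to be the support function of a compact convex set $\cC$. Then $X=\dist(\bG A,\cC)$, and
\begin{equation}\label{ao}
\min_{\bb\in A}\big\{\dist(|\bb|\bh,\cC)-(\bg^T\bb)_+\big\}\le X'\le\min_{\bb\in A}\big\{\dist(|\bb|\bh,\cC)-\bg^T\bb\big\}_+.
\end{equation}
The resulting probability bounds extend to closed convex $\cC$, by intersecting with growing balls. We apply them conditionally on $\bT$ to
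\[
\cC=\Big\{{\bf m}\in\mR^n:\frac1n\sum_iV(RT_i+m_i)\le b\Big\},\qquad b>0.
\]
Let $\hat\Lambda$ be $\Lambda_V$ computed under the empirical law of the pairs $(T_i,h_i)$. Then $\dist(s\bh,\cC)\le W\sqrt n$ if and only if $\hat\Lambda(R,s,W)\le b$. This empirical law converges in probability to the law of $(T,Z)$ in the Wasserstein distance. So $\hat\Lambda\to\Lambda_V$ in probability, locally uniformly.

We also use two consequences of Gaussian concentration, for sets within a ball of fixed radius $K$. First, $n^{-1/2}\max_A\bg^T\bb=w(A)+o_P(1)$. Second,
\begin{equation}\label{union}
w(A_1\cup\dots\cup A_m)\le\max_iw(A_i)+K\sqrt{2\log m/n}.
\end{equation}

(a) Choose points $(R_n,s_n,W_n,j_n)\in\cK_n$ that converge to the given point. Let $A=A_n(R_n,s_n,j_n)$, which is compact and convex, and let $b=\Lambda_V(R,s,W)+\eps/2$. The maximizer $\bb$ of $\bg^T\bb$ over $A$ satisfies $\bg^T\bb\ge\{W-o_P(1)\}\sqrt n$. Since $|\bb|\le s_n$, it also satisfies $\hat\Lambda(R,|\bb|,W)\le b$ with high probability. By (\ref{ao}), $\dist(\bG A,\cC)=o_P(\sqrt n)$. Take a $\bt$, as in the definition of $A$, that attains this distance. As $\sqrt{1+V}$ is Lipschitz, $L_V(\bt)\le b+o_P(1)$. This proves (a).

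(b) Cover the range of $(R(\bt),s(\bt),J(\bt))$ by finitely many cubes of side $\delta$. Choose $\bar W$ so that $\Lambda_V(\cdot,\cdot,\bar W)\le\delta$ on this range. Fix a cube that contains the values of some $\bt$, and let $(R,s,j)$ be its upper corner. Put
\[
A=\{\bb(\bt):R-\delta\le R(\bt)\le R,\ s-\delta\le s(\bt)\le s,\ J(\bt)\le j\},
\]
and $W_n=\min\{w(A),\bar W\}$. The set $A$ is covered by $O(n)$ sets $A_n(R',s,j)$ with $R'\in[R-\delta,R]$. By (\ref{union}), the point $(R,s,W_n,j)$ is within $\delta+o(1)$ of $\cK$. It therefore suffices to show that, with high probability, $L_V(\bt)\ge\Lambda_V(R,s,W_n)-C\delta$ throughout the cube, where $C$ depends only on $V$ and $K$.

Let $b=\Lambda_V(R,s,W_n+4\delta)-\delta$. The claim is immediate if $W_n=\bar W$ or $b\le0$. Otherwise, with high probability,
\[
\dist(s\bh,\cC)>(W_n+4\delta)\sqrt n,\qquad|\bh|\le2\sqrt n,\qquad\max_A\bg^T\bb\le(W_n+\delta)\sqrt n.
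\]
The lower bound in (\ref{ao}) then exceeds $\delta\sqrt n$. So $\bG A$ misses $\cC$ with high probability. Replacing $R$ by $R(\bt)$ moves the margin vector by at most $\delta|\bT|$, and the claim follows from the Lipschitz property.

(c) By (a), the objective at $\hbt_V$ is at most $\inf_{\cK}F_V+o_P(1)$. The points of $\cK$ that (b) attaches to $\hbt_V$ therefore minimize $F_V$ up to $o_P(1)$, and they satisfy $L_V(\hbt_V)=\Lambda_V+o_P(1)$. These points are bounded, so they approach the set of minimizers by compactness. \hfill$\Box$

\section*{Proof of Theorem \ref{t:comp}}

It is enough to work along a subsequence on which $\cK_n\to\cK$, provided that the gap in (b) does not depend on $\cK$. Write $\Lambda_i,F_i$ for $\Lambda_{V_i},F_{V_i}$.

\emph{Step 1: a supporting hyperplane.} Apply Proposition \ref{p:red}(a),(b) to $\hbt_{V_0}$ and let $\eps\to0$. We obtain points of $\cK$ whose first two coordinates tend to $(R,s)$, with $F_0\to\inf_{\cK}F_0$ and $\Lambda_0\to L$. Their third coordinates are bounded because $L>0$. Hence $F_0$ has a minimizer $(\zeta_0,j_0)\in\cK$ with $\zeta_0=(R,s,W)$ and $\Lambda_0(\zeta_0)=L$.

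By Lemma \ref{l:grad}(i), $W=q\|a_0\|$ for a $q$ with $L=EV_0(M+qa_0)$. This $q$ is unique, since $\Lambda_0$ is strictly decreasing in $W$ while it is positive. The first order condition on the convex set $\cK$ reads
\begin{equation}\label{support}
j'-j_0\ge N_{a_0}(\zeta'-\zeta_0)\qquad\text{for all }(\zeta',j')\in\cK.
\end{equation}

\emph{Step 2: changing the loss.} Since $\|a_1\|=\|a_0\|$, Lemma \ref{l:grad} applies to $V_1$ at the same point $\zeta_0$. Let $B$ be the corresponding function. Put
\[
\kappa=E\{(a_1-a_0)T\}>0,\qquad\ell(\zeta')=R'-Rs'/s.
\]
The second equation in (\ref{test}) gives $E\{(a_1-a_0)Z\}=-\kappa R/s$. Thus $N_{a_1}-N_{a_0}=\kappa\ell$. Adding (\ref{support}) to the definition of $B$, and using $\ell(\zeta_0)=0$, we get
\begin{equation}\label{key}
F_1(\zeta',j')-F_1(\zeta_0,j_0)\ge B(\zeta')-\kappa\ell(\zeta')\qquad\text{on }\cK.
\end{equation}
The half space $\ell>0$ consists of the points whose angle to the signal is smaller than that of $\zeta_0$.

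\emph{Step 3: proof of (a).} Proposition \ref{p:red}(a) provides a vector $\bt^\circ$, with $\|\bt^\circ\|_{\bS}$ at most a constant $c_0$, whose $V_1$ objective is at most $F_1(\zeta_0,j_0)+o_P(1)$. The same bound holds at $\hbt_{V_1}$, and by convexity on the segment between the two vectors. Fix $K>c_0$. Let $\tilde\bt=\hbt_{V_1}$ if $\|\hbt_{V_1}\|_{\bS}\le K$. Otherwise let $\tilde\bt$ be the point of norm $K$ on the segment. In the $\bS$ inner product, the angle between $\tilde\bt$ and $\hbt_{V_1}$ is at most $\arcsin(c_0/K)$.

By Proposition \ref{p:red}(b) and (\ref{key}), there is $\zeta'$ with
\[
(R',s')=(R(\tilde\bt),s(\tilde\bt))+o_P(1),\qquad B(\zeta')\le\kappa\ell(\zeta')+o_P(1).
\]
By Lemma \ref{l:grad}(ii), $(R',s')$ stays away from the origin, and $\ell(\zeta')\ge-o_P(1)$. So the angle of $\tilde\bt$ to the signal is at most $\operatorname{arccot}(R/s)+o_P(1)$. Letting $K\to\infty$ proves (a).

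\emph{Step 4: proof of (b).} Fix $u>0$, and take $(R_n,s_n,W_n,j_n)\in\cK_n$ converging to $(\zeta_0,j_0)$. Translating $\bt$ by $\pm u\bt_\star$ leaves $\bb(\bt)$ unchanged. Sort the vectors $\bt$ by the value of $J(\bt+u\bt_\star)$. Assumption \ref{a:smooth} then shows that $A_n(R_n,s_n,j_n)$ is covered by the $O(n)$ sets
\[
A_n(R_n+u,s_n,i/n)\cap A_n\big(R_n-u,s_n,2j_n+Cu^2-(i-1)/n\big),\qquad i=1,2,\dots
\]
By (\ref{union}), one of them has width at least $W-o(1)$. In the limit we obtain points $(R\pm u,s,W,j_\pm)\in\cK$ with $j_++j_-\le2j_0+Cu^2$.

By (\ref{support}), $j_--j_0\ge-uE(a_0T)$. Hence $j_+-j_0\le uE(a_0T)+Cu^2$, and
\begin{align*}
F_1(R+u,s,W,j_+)-F_1(\zeta_0,j_0)&\le\Lambda_1(R+u,s,W)-\Lambda_1(\zeta_0)+uE(a_0T)+Cu^2\\
&=-\kappa u+o(u).
\end{align*}
So $\inf_{\cK}F_1\le F_1(\zeta_0,j_0)-\gamma$ for some $\gamma>0$ that does not depend on $\cK$. By Assumption \ref{a:smooth}, $\|\hbt_{V_1}\|_{\bS}\le C\{2+V_1(0)\}$ with high probability. Proposition \ref{p:red}(a),(b) and (\ref{key}) now give $\kappa\ell\ge\gamma-o_P(1)$ at $\hbt_{V_1}$. Together with the norm bound, this lowers the angle by a fixed amount. \hfill$\Box$

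\section*{Proof of Proposition \ref{p:conv}}

Let $\zeta_0=(R,s,q\|a_0\|)$ and $N=N_{a_0}$. By hypothesis $N(\zeta_0)>0$. Define $\ell$ as above, and put
\[
e=\big(R,s,-E(a_0M)/\|a_0\|\big),\qquad f=\big(-1,0,E(a_0T)/\|a_0\|\big).
\]
Then $N(e)=N(f)=\ell(e)=0$ and $\ell(f)=-1$. Since $\Gamma$ is compact, we can choose $\eps>0$ so that no $(m,\kappa)\in\Gamma$ satisfies $|m|\le\eps\kappa$. Let $\cD$ be the convex cone spanned by $\zeta_0$ and $\zeta_0+\eps(\pm e+\eps f)$. If $\eps$ is small, then $s'$, $W'$ and $N$ are positive on $\cD\setminus\{0\}$. Moreover $\ell\le0$ on $\cD$, with equality only on the ray through $\zeta_0$.

Take $p=n^2+2$, $\bS=\bI_p$ and $\bt_\star=(1,0,\dots,0)^T$. With $H(\zeta')=N(\zeta')^2/\{2N(\zeta_0)\}$, define
\[
J(\bt)=\min\big\{H(\theta_1,\theta_2,W'):(\theta_1,\theta_2,W')\in\cD,\ W'\ge\sqrt n\,|(\theta_3,\dots,\theta_p)|\big\},
\]
where the minimum of the empty set is $\infty$. A ball of radius $W'/\sqrt n$ in $\mR^{n^2}$ has width $W'+o(1)$ and vanishing radius. So $\cK_n$ converges to the set obtained from the graph of $H$ over $\cD$ by increasing $s'$ and $j'$ and decreasing $W'$. Proposition \ref{p:red}(c) applies. None of these three moves decreases $F_{\tilde V}$ or increases $\ell$. It is therefore enough to study the minimizers of $\Lambda+H$ on $\cD$.

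For the hinge loss, $\Lambda+H$ has zero derivative at $\zeta_0$. By (\ref{support}) and Lemma \ref{l:grad}(iii), the minimizer over $\cK$ is unique. So the SVM has state $(R,s,q)$.

For a rescaling $\tilde V$ of $V$, suppose that some minimizer has the form $b\zeta_0$. As $b\downarrow0$ we have $H(b\zeta_0)=O(b^2)$, while $\Lambda_{\tilde V}(b\zeta_0)\le E\tilde V(bM+bq\|a_0\|)$ decreases at first order. Hence $b>0$. By Lemma \ref{l:grad}(iv), $\Lambda_{\tilde V}(b\zeta_0)>0$. Choose $c>0$ so that, for the loss $c\tilde V(b\,\cdot)$, the point $\zeta_0$ corresponds to $q$. The weight $a$ of this loss has $\|a\|=\|a_0\|$.

The first order conditions on the cone give $N_a\le\mu N$ on $\cD$ for some $\mu>0$, with equality at $\zeta_0$. Hence $N_a(\pm e+\eps f)\le0$, that is,
\[
|E\{(a-a_0)M\}|\le\eps E\{(a-a_0)T\}.
\]
This contradicts the choice of $\eps$. So $\ell<0$ on the compact set of minimizers, and the error is strictly larger. \hfill$\Box$

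\section*{Proof of Theorem \ref{t:hinge}}

From now on, functions of $u$ inside expectations are evaluated at $M$. Put $m_0=(R^2+s^2)^{1/2}$, $r=R/m_0$ and $r'=s/m_0$. Rotating the joint density $2\bar g(z_1)\phi(z_1)\phi(z_2)$ of $(T,Z)$ gives
\begin{equation}\label{score}
E(T\mid M=u)=\frac{ru}{m_0}+S(u),\qquad S(u)=r'\,\frac{E\{Z\bar g(ru/m_0+r'Z)\}}{E\,\bar g(ru/m_0+r'Z)}>0.
\end{equation}
Thus $E(\delta T)=E(\delta S)$ for every function $\delta$ with $E(\delta M)=0$. The next two lemmas use the classical method of counting sign changes \citep{kn}.

\begin{lemma}\label{l:one}
Let $t>0$. Let $h$ be positive and nonincreasing on $(-\infty,t)$, and concave on $(-\infty,0]$. Let $\delta$ vanish on $(t,\infty)$ but not almost everywhere, and let $E(\delta h)=0$. Then $\delta$ changes sign. If it does so only once, then $E(\delta M)$ is nonzero and has the sign that $\delta$ takes after the change.
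\end{lemma}

\noindent\emph{Proof.} The first claim holds because $h>0$. The ratio $u/h(u)$ is strictly increasing on $(-\infty,t)$, by concavity for $u<0$ and by monotonicity for $u>0$. If the sign changes at $u_0$, write $E(\delta M)=E[\delta h\,\{M/h-u_0/h(u_0)\}]$. The integrand has one sign. \hfill$\Box$

\medskip
Say that $\delta$ has \emph{pattern $(+,-,+)$} if, for some $u_1<u_2$, we have $\delta\le0$ on $(u_1,u_2)$ and $\delta\ge0$ outside $[u_1,u_2]$.

\begin{lemma}\label{l:two}
Assume Gaussian label noise and $R\ge0$. If $\delta$ has pattern $(+,-,+)$, $E(\delta M)=0$ and $E\delta>0$, then $E(\delta T)>0$.
\end{lemma}

\noindent\emph{Proof.} Here (\ref{score}) gives $S(u)=c_1\chi(c_2u)$ with $c_1>0$, $c_2\ge0$ and $\chi=\phi/\Phi$. The function $\chi$ is convex, with $-1<\chi'<0$ and $\chi(x)>-x$ \citep{sampford}. Let $l$ be the line that agrees with $S$ at $u_1$ and $u_2$. Convexity gives $\delta(S-l)\ge0$, so
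\[
E(\delta T)=E(\delta S)\ge E(\delta l)=l(0)E\delta.
\]
It remains to check that $l(0)>0$. This is clear if $c_2=0$. If $u_2\ge0$, then $l(0)\ge S(u_2)>0$. If $u_2<0$, then $l(0)$ is at least the intercept of the tangent to $S$ at $u_1$. With $x=c_2u_1<0$, that intercept is $c_1\{\chi(x)-x\chi'(x)\}>c_1\{\chi(x)+x\}>0$. \hfill$\Box$

\medskip
Let $V$ be a smooth hinge and put $\omega=-V'$. For $c>0$ and $t\ge1$, the weight function $a_1$ of $ctV(\cdot/t)$ solves $a_1=c\,\omega((u+qa_1)/t)$. It is continuous, and it is positive exactly on $(-\infty,t)$, where $u+qa_1(u)<t$. It is concave on $(-\infty,t]$, because its graph there is the upper boundary of the convex set
\[
\{(u,y):u+qy\le t,\ y\le c\,\omega((u+qy)/t)\}.
\]

\emph{Step 1: the two equations.} As $c$ increases, $\|a_1\|$ increases strictly and continuously from $0$ to $\|(t-M)_+\|/q\in(\|a_0\|,\infty]$. So a unique continuous function $c(t)$ gives $\|a_1\|=\|a_0\|$. With this choice put $\delta=a_1-a_0$ and $h=a_1+a_0$. Then $E(\delta h)=0$, and $h$ satisfies the conditions of Lemma \ref{l:one}.

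At $t=1$, the function $\delta$ is nonincreasing on $(-\infty,1-q)$, nonpositive on $(1-q,\infty)$, and not zero almost everywhere. Lemma \ref{l:one} gives $E(\delta M)<0$.

As $t\to\infty$, the bound $a_1(u)\ge\min\{c\,\omega(1/2),(t/2-u)/q\}$ for $u<t/2$ shows that $c(t)$ stays bounded. By dominated convergence, $a_1-c(t)\omega(0)\to0$ in $L^2$. So $a_1$ tends to the constant $\|a_0\|$. Since $EM=R\,ET\ge0$,
\[
E(\delta M)\to\|a_0\|EM-E(a_0M)\ge-\operatorname{Cov}(a_0,M)>0.
\]
Hence some $t>1$ gives $E(\delta M)=0$. Fix this $t$.

\emph{Step 2: the inequality.} The function $\delta$ is nonincreasing on $(-\infty,1-q)$. It is nondecreasing on $(1-q,1)$, where $a_0$ has the steepest possible slope. It is positive on $(1,t)$ and zero beyond $t$. By Lemma \ref{l:one} it changes sign at least twice. So it has pattern $(+,-,+)$, with $u_2\le1$.

Let $l$ be the line that agrees with $a_1$ at $u_1$ and $u_2$. Concavity gives $\delta(a_1-l)\le0$ everywhere. Therefore
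\[
0<\tfrac12E\delta^2=E(\delta a_1)\le E(\delta l)=l(0)E\delta.
\]
If $u_2\ge0$, then $l(0)\ge a_1(u_2)>0$. If $u_2<0$, then $l(0)\ge a_1(0)>0$. So $E\delta>0$, and Lemma \ref{l:two} gives $E(\delta T)>0$. \hfill$\Box$

\section*{Proof of Theorem \ref{t:dwd}}

(a) Put $\eps=1/(k+1)$. The rescalings of DWD have $-V'(u)=c$ for $u\le t$ and $-V'(u)=c(t/u)^{1/\eps}$ for $u>t$. For $0<z<1$, the weight function $a$ satisfies
\[
a(u)>cz\iff u<u_z:=tz^{-\eps}-qcz.
\]
Writing $I_f(u)=E(f;M<u)$, we obtain
\[
Ea^2=2c^2\int_0^1zI_1(u_z)\,dz,\qquad E(af)=c\int_0^1I_f(u_z)\,dz.
\]
For $f=1$, $f(u)=u$ and $f=S$, the function $I_f$ has a bounded continuous derivative. So these moments are continuously differentiable in $(c,t,\eps)$ near $(1,1,0)$, where they equal the moments of $a_0$. Substituting $u=1-qz$, their derivatives at that point in a direction $(\dot c,\dot t,\dot\eps)$ are $2E(\delta a_0)$ and $E(\delta f)$, where
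\[
\delta(u)=\begin{cases}\dot c,&u<1-q,\\ \{\dot t-\dot\eps\log a_0(u)\}/q,&1-q<u<1,\\0,&u>1.\end{cases}
\]

If $\dot\eps=0$, then $\delta$ changes sign at most once. By Lemma \ref{l:one} with $h=a_0$, the Jacobian of $(Ea^2,E(aM))$ with respect to $(c,t)$ is nonsingular. The implicit function theorem gives a curve $(c(\eps),t(\eps))$ on which both equations of (\ref{test}) hold.

The tangent to this curve at $\eps=0$ has $\dot\eps=1$ and $E(\delta a_0)=E(\delta M)=0$. This $\delta$ is constant on $(-\infty,1-q)$ and increases to $+\infty$ on $(1-q,1)$. It must change sign twice, so it has pattern $(+,-,+)$ and $\dot c>0$. The line $(1-u)/q$ equals $a_0$ on $(1-q,1)$ and exceeds it further left. Hence
\[
0=E(\delta a_0)<E\{\delta(1-M)\}/q=E\delta/q.
\]
By Lemma \ref{l:two}, $E(\delta S)>0$. So the inequality in (\ref{test}) holds on the curve for all small $\eps>0$.

(b) The nonsingularity of the Jacobian used neither the form of the link nor the sign of $R$. It provides constants $b_1,b_2$ such that $\Psi(u)=S(u)-b_1a_0(u)-b_2u$ satisfies
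\[
E(\Psi;M<1-q)=E(\Psi;1-q<M<1)=0.
\]
If $b_2>0$, then $\Psi>0$ on $(-\infty,u_0)$ for some $u_0<1-q$, and we put $\delta_*(u)=(u_0-u)_+$. If $b_2\le0$, then $\Psi>0$ on $(1,\infty)$, and we put $\delta_*(u)=\min\{1,(3-u)_+\}$. In both cases $E(\delta_*\Psi)>0$.

Consider $a(u)=\min\{c,(t-u)_+/q\}+\eps\delta_*(u)$. As before, a curve $(c(\eps),t(\eps))$ through $(1,1)$ solves the two equations. Its tangent $\delta$ is $\delta_*$ plus a combination of the indicators of $(-\infty,1-q)$ and $(1-q,1)$. So $E(\delta S)=E(\delta\Psi)=E(\delta_*\Psi)>0$, and $a$ satisfies (\ref{test}) for small $\eps>0$.

For such $\eps$, the function $a$ is nonincreasing, piecewise linear and zero for large $u$. Its slope is at least $-1/q$, with equality only on $(t-qc,t)$. The relations $-a(u)\in\partial V(u+qa(u))$ and $V(\infty)=0$ therefore define a piecewise quadratic loss, whose only kink is near $1$. Its weight function is $a$. \hfill$\Box$

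\section*{Proof of Proposition \ref{p:logit}}

By Gaussian integration by parts, $S$ is a positive multiple of the logarithmic derivative of $u\mapsto E\,g(ru/m_0+r'Z)$. This function is log-concave, analytic, bounded and increasing, and $0<g'/g<\rho$. So $S$ is bounded, nonincreasing, and not constant on any interval. Its least squares line on the event $M<1$ thus has a slope $-\beta<0$. Write this line as $l(u)=b_1(1-u)+b_2u$.

Put
\[
\eta_*=(1-M)_+,\qquad D=(1-q-M)_+,\qquad\eta_0=qa_0=\eta_*-D,\qquad\eps=E(|M|D).
\]
As $q\to\infty$, we have $\eps\to0$ and $E\{\eta_0(M+\eta_0)\}\to E\eta_*>0$. This verifies the first hypothesis of Proposition \ref{p:conv}.

The weights of rescaled squared hinge losses are multiples of $(t-M)_+$. With $G_i=E\{(t-M)^i;M<t\}$, the ratio $E\{M(t-M)_+\}/\|(t-M)_+\|$ has derivative $t(G_0G_2-G_1^2)G_2^{-3/2}>0$ in $t$. Also, $E\eta_0^2$ and $E(\eta_0M)$ are within $O(\eps)$ of the corresponding moments of $\eta_*$. Hence a point of $\Gamma$ with first coordinate zero can only come from $a=\eta_1/q$, where $\eta_1=c(t-M)_+$ and $(c,t)=(1,1)+O(\eps)$.

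Let $Q(\eta)=E(\eta S-b_1\eta^2/2-b_2\eta M)$. By the definition of $l$, the map $(c,t)\mapsto Q(c(t-M)_+)$ is stationary at $(1,1)$. So $Q(\eta_1)-Q(\eta_*)=o(\eps)$. The density of $M$ is log-concave, so $ED^2=O(ED)=o(\eps)$. Since $S$ is bounded,
\[
Q(\eta_0)-Q(\eta_*)=E\{D(l-S)\}-b_1ED^2/2=\beta\eps+o(\eps).
\]
For large $q$ we conclude that $E\{(\eta_1-\eta_0)T\}=Q(\eta_1)-Q(\eta_0)<0$. \hfill$\Box$

\section*{Proof of Corollary \ref{c:ridge}}

Assumption \ref{a:smooth} follows from the eigenvalue bounds. Changing $\tau$ only rescales the last coordinate of $\cK_n$, so one subsequence gives $\cK_n\to\cK$ for all $\tau$. On $\cK$ we have $W\le s/\sqrt\alpha$ and $W\le C\sqrt j$, and Proposition \ref{p:red}(c) applies. Let $(R,s,W,j)$ minimize $F_V$ on $\cK$, for any loss $V$.

Suppose that $W=0$. Choose $\bt_n$ with $R(\bt_n)\to R$, $s(\bt_n)\le s+o(1)$ and $J(\bt_n)\le j+o(1)$. Add to $\bt_n$ all vectors $\bv$ with
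\[
\|\bv\|_{\bS}\le\eps,\qquad\bv^T\bS\bt_\star=\bv^T\bS\bt_n=\bv^T\bt_n=0.
\]
This shows that $(R,\sqrt{s^2+\eps^2},\eps/\sqrt\alpha,j+C\eps^2)\in\cK$. With $Z'$ an independent standard normal variable, $\Lambda_V$ at this point is at most
\[
EV(M+\eps Z'+\eps/\sqrt\alpha)=EV(M)+\eps EV'(M)/\sqrt\alpha+o(\eps).
\]
Since $EV'(M)<0$, this contradicts minimality. So $W>0$, and therefore $s>0$ and $j>0$. Moving toward $0\in\cK$ lowers $j$ at first order, so Lemma \ref{l:grad}(iv) gives $\Lambda_V>0$. Thus the minimizer corresponds to some $q>0$.

For the hinge loss, the minimizer is unique by (\ref{support}) and Lemma \ref{l:grad}(iii). Hence the SVM is nondegenerate. The set $\cK$ is invariant under $R\mapsto-R$, because $J$ is even. As $T$ is stochastically larger than $-T$, replacing $R$ by $|R|$ does not increase $\Lambda_V$. Uniqueness gives $R\ge0$. Theorems \ref{t:comp}--\ref{t:dwd} now apply, and each rescaling amounts to a change of $\tau$. \hfill$\Box$

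\section*{Proof of Proposition \ref{p:rev}}

Here $J(\bt)=\tau\{R(\bt)^2/\lambda+s(\bt)^2\}/2$, and the sets $A_n$ are balls. So
\[
\cK=\{0\le W\le s/\sqrt\alpha,\ j\ge\tau(R^2/\lambda+\alpha W^2)/2\}.
\]
All minimizers of $F_V$ share the same $R$ and $j$, and $R(\bt)$ and $J(\bt)$ determine $s(\bt)$. By Proposition \ref{p:red}(c), $(R(\hbt_V),s(\hbt_V))$ converges to the minimizer of the strictly convex function
\begin{equation}\label{two}
\Lambda_V(R,s,s/\sqrt\alpha)+\tau(R^2/\lambda+s^2)/2.
\end{equation}
By the previous proof, this minimizer has $s>0$ and corresponds to some $q>0$.

Put $\bar\eta(u)=qa_{V,q}(su)/s$, a nonnegative $1$-Lipschitz function, and $\eta=\bar\eta(Z+RT/s)$. Then $E\eta^2=1/\alpha$. By Lemma \ref{l:grad}(i), the stationarity conditions give
\[
\Delta:=E(\eta Z)+1/\alpha=\tau q,\qquad R/s=\lambda E(\eta T)/\Delta.
\]
We have $\Delta\ge1/\alpha-1/\sqrt{2\alpha}>0$. So $R/s=O(\lambda)$ and $\|\eta-\bar\eta(Z)\|=O(\lambda)$, uniformly in $V$ and $\tau$. Consequently
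\begin{equation}\label{slope}
\frac{R}{\lambda s}=\frac{E\eta\,ET}{\Delta}+O(\lambda).
\end{equation}
Since $\alpha<2$, there is $t>0$ such that $\eta_*=(t-Z)_+$ has $E\eta_*^2=1/\alpha$. From $E\{\eta(t-Z)\}\le E(\eta\eta_*)$ we get $\Delta\ge tE\eta+\|\eta-\eta_*\|^2/2$. As $E\eta\le1/\sqrt\alpha$,
\begin{equation}\label{bound}
\frac{R}{\lambda s}\le\frac{ET}{t+\sqrt\alpha\,\|\eta-\eta_*\|^2/2}+O(\lambda).
\end{equation}

For DWD and $0<u<u'$, the fitted margins satisfy $1\le\{u'+qa(u')\}/\{u+qa(u)\}\le u'/u$. Hence $\bar\eta(2t)\ge4^{-k-1}\bar\eta(t/2)$. If $\bar\eta(t/2)\le t/8$, then $(t-u)_+-\bar\eta(u)\ge t/8$ on $[t/2,3t/4]$. Otherwise $\bar\eta\ge4^{-k-1}t/8$ on $[t,2t]$, where $(t-u)_+=0$. So for small $\lambda$, $\|\eta-\eta_*\|$ is at least a positive constant that depends only on $k$ and $\alpha$. By (\ref{bound}), $R/(\lambda s)$ stays a fixed amount below $ET/t$, uniformly in $\tau$.

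For the SVM, take $\tau=\lambda\to0$. The first term of (\ref{two}) vanishes at $(R,s)=(0,1/t)$, so the minimizer has $s\le1/t$. Also $q=\Delta/\tau\to\infty$. Since $\bar\eta(u)=\min\{(1/s-u)_+,q/s\}$, the constraint $E\eta^2=1/\alpha$ forces $1/s\to t$. Thus $\eta\to\eta_*$ in $L^2$ and $\Delta\to tE\eta_*$. By (\ref{slope}), $R/(\lambda s)\to ET/t$. The result follows because $\cE^\star$ is strictly decreasing in $R/s$. \hfill$\Box$

\end{document}
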